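# Optimal designs for isotropic Sobolev kernels miss the eigenvalue bounds in dimension two and higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Micchelli and Wahba bounded the integrated variance and the worst case error of an $N$-point design from below in terms of the eigenvalues of the kernel. On the circle, for the Sobolev kernel of any order $m\ge1$, an even number of equally spaced points attains the worst case bound and comes within a factor 2 of the other.

We show that this fails in every dimension $d\ge2$. For the kernel of $(1-\Delta)^{-m}$ on the torus, $m>d/2$, neither bound is attained, even asymptotically. The asymptotic factors by which the best designs miss them tend to infinity with $m$. For integer $m$ the same holds on spheres and rectangles. For the fixed kernels on the torus with Fourier coefficients $\exp(-a|k|^\beta)$, $0<\beta\le1$, both factors tend to infinity with $N$. The growth we prove is slow, a power of an iterated logarithm. No separation or other regularity of the designs is assumed.

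## 1. Introduction

Let $K$ be a continuous, strictly positive definite kernel on a compact set $T$. Let $H_K$ be its reproducing kernel Hilbert space and $\lambda_1\ge\lambda_2\ge\dots$ its eigenvalues on $L_2(T)$. For a design $T_N=\{t_1,\dots,t_N\}$, write $P_Ng$ for the minimal norm interpolant of $g$. Micchelli and Wahba [11] judge a design by

$$J(T_N)=\int_T\|K_t-P_NK_t\|_K^2\,dt\qquad\text{and}\qquad W(T_N)=\sup_{\|u\|_2\le1}\|Ku-P_NKu\|_K^2 .$$

The first is the integrated prediction variance of a Gaussian field with covariance $K$. The second equals the largest squared $L_2$ error of interpolation on the unit ball of $H_K$. Let $J_N$ and $W_N$ be the infima over all designs. Theorems 1 and 2 of [11] state that

$$J_N\ge\tau_N:=\sum_{i>N}\lambda_i,\qquad W_N\ge\lambda_{N+1}.\tag{1.1}$$

These bounds were proposed as benchmarks for numerical design, with the sphere and the rectangle as the motivating domains. The paper raises the question of whether designs can reach them. We measure the shortfall by

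$$\kappa_J=\liminf_{N\to\infty}J_N/\tau_N,\qquad \kappa_W=\liminf_{N\to\infty}W_N/\lambda_{N+1}.$$

On an interval, Melkman and Micchelli [10] obtained equality in the second bound for totally positive kernels. For general kernels with power law eigenvalues, Dolbeault, Krieg and Ullrich [4] showed that it has the right order. Chkifa, Dolbeault, Krieg and Ullrich [2] improved the constants, and [8] is a recent survey. In the other direction, [5, 9] give periodic kernels with $W_N/\lambda_{N+1}\to\infty$. Their eigenvalues are barely summable, and the gap is caused by the heavy tail. We know of no earlier result that decides whether $\kappa_W=1$ for isotropic Sobolev spaces of high order in several variables.

By the *Sobolev kernel of order* $m>d/2$ we mean the kernel of $(1-\Delta)^{-m}$, also called the Matérn kernel. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ its Fourier coefficients are $(1+4\pi^2|k|^2)^{-m}$, where $|k|$ is the Euclidean length. On a rectangle we use the restriction of the kernel on $\mathbb R^d$. On the circle, $\kappa_W=1$ and $\kappa_J\le2$ for all $m\ge1$ (Section 5). Below, $\delta>0$ is an absolute constant.

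**Theorem 1.** *Let $d\ge2$. There are $c_d>0$ and $m_d$ such that the Sobolev kernel of any real order $m>d/2$ on $\mathbb T^d$ satisfies*

$$\kappa_W\ge1+c_d,\qquad \kappa_J\ge1+c_d\Big(1-\frac d{2m}\Big),$$

*and, if $m\ge m_d$,*

$$\min(\kappa_W,\kappa_J)\ge(\log\log m)^{\delta}.$$

*For integer $m$ the same bounds hold on every $d$-dimensional rectangle and every closed smooth Riemannian $d$-manifold, in particular on the sphere.*

For smoother kernels, (1.1) does not even give the right order.

**Theorem 2.** *Let $d\ge2$, $a>0$ and $0<\beta\le1$. Let $K$ on $\mathbb T^d$ have Fourier coefficients $\exp(-a|k|^\beta)$. Then for all sufficiently large $N$,*

$$W_N\ge(\log\log N)^\delta\,\lambda_{N+1},\qquad J_N\ge(\log\log N)^\delta\,\tau_N .$$

Both theorems follow from a statement in which no kernel appears. Put

$$B(r)=\{k\in\mathbb Z^d:|k|\le r\},\qquad A(r,r')=B(r')\setminus B(r),\qquad e_k(t)=e^{2\pi ik\cdot t},$$

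and let $\mathcal P(r)$ be the complex span of the $e_k$ with $k\in B(r)$. A design with more than $\#B(R)$ points need not annihilate any nonzero element of $\mathcal P(R)$. If the excess is small, however, it annihilates many polynomials that are close to $\mathcal P(R)$.

**Theorem 3.** *Let $d\ge2$ and $\gamma=10^{-6}$. There is $C_0=C_0(d)$ with the following property. Suppose $w\ge C_0$, $R\ge C_0w$ and $N\le\#B(R+w)$. Then for every design $T_N\subset\mathbb T^d$ there is a subspace of $\mathcal P(R+1000w)$, of dimension $\#A(R,R+w)$, whose elements vanish on $T_N$ and satisfy*

$$\sum_{|k|>R}|\hat f(k)|^2\le\big(\log\log(R/w)\big)^{-\gamma}\,\|f\|_2^2 .$$

The proof translates spectra and uses the fact that a sphere has little overlap with its translates. Related obstructions are known for bases of exponentials. The ball has no orthogonal basis of exponentials [6]. Kozma, Nitzan and Olevskii [7] used translations to construct a set with no Riesz basis of exponentials. A recent preprint of Ortega-Cerdà [12], which we cite from memory, excludes Riesz bases for balls, and its use of translated boundaries suggested our Step 3. None of these results is used here. They concern the conditioning of a system of exponentials, whereas $J$ and $W$ can remain small as points coalesce and the condition number becomes infinite.

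Section 2 deduces the bounds on the torus from Theorem 3, which is proved in Section 3. Section 4 passes to other domains. Section 5 treats the circle and states a conjecture, and Section 6 concerns noisy data.

## 2. Lower bounds on the torus

We may complexify $H_K$. Let $V$ be the space of its functions that vanish on $T_N$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the form $\|f\|_2^2$ on $(V,\|\cdot\|_K)$.

The operator $I-P_N$ is the orthogonal projection onto $V$, and $\langle Ku,f\rangle_K=\langle u,f\rangle_{L_2}$. Hence $W(T_N)=\mu_1$. Also

$$\|K_t-P_NK_t\|_K^2=\sup\{|f(t)|^2:f\in V,\ \|f\|_K\le1\}=\sum_j|f_j(t)|^2\tag{2.1}$$

for any orthonormal basis $(f_j)$ of $V$, so $J(T_N)=\sum_j\mu_j$.

The minimax principle gives $\mu_j\ge\lambda_{N+j}$. Consequently, if $b\ge1$ and $\|f\|_2^2\ge b\lambda_{N+1}\|f\|_K^2$ on a subspace of $V$ of dimension $n\ge1$, then

$$W(T_N)\ge b\lambda_{N+1},\qquad J(T_N)\ge\tau_N+(b-1)n\lambda_{N+1}.\tag{2.2}$$

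*Proof of Theorem 1 on the torus, and of Theorem 2.* Write the Fourier coefficients of $K$ as $\phi(|k|)$, and define $\rho$ by $\lambda_{N+1}=\phi(\rho)$. Then $N<\#B(\rho)$ and $N\sim v_d\rho^d$, where $v_d$ is the volume of the unit ball.

Put $h=2\rho/m$ for the Sobolev kernel, and $h=2\rho^{1-\beta}/(a\beta)$ for the kernel of Theorem 2. For large $N$, differentiation gives

$$1/h\le-\phi'(r)/\phi(r)\le8/h\qquad(\rho/2\le r\le2\rho).$$

For a number $x>0$ to be chosen, set

$$w=xh,\qquad R=\rho-w,\qquad \varepsilon=(\log\log(R/w))^{-\gamma}.$$

We may assume $C_0\ge2000$. If $w\ge C_0$ and $R/w\ge C_0$, Theorem 3 provides a subspace of $V$ of dimension $n\ge c\rho^{d-1}w$, with $c=c(d)>0$, on which

$$\lambda_{N+1}\|f\|_K^2\le\big[(1-\varepsilon)e^{-x}+\varepsilon e^{8000x}\big]\|f\|_2^2.\tag{2.3}$$

*Small $x$.* For the Sobolev kernel, $m>1$ gives $R/w\ge1/(2x)-1$. Fix $x\le1/8000$, depending only on $d$, so small that $R/w\ge C_0$ and $\varepsilon\le1/32000$. For large $N$ we also have $w\ge C_0$.

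Since $e^{-x}\le1-0.9x$ and $e^{8000x}\le1+16000x$, the bracket in (2.3) is at most $1-x/3$. Thus (2.2) holds with $b=1+x/3$ and $n\ge c'N/m$, where $c'=c'(d)>0$. Together with

$$\tau_N\sim\frac d{2m-d}\,N\lambda_{N+1},\tag{2.4}$$

this proves the first two inequalities of Theorem 1.

*Large $x$.* Suppose that $\ell=\log\log(\rho/h)$ is large, and take $x=(\gamma/9000)\log\ell$. Then $R/w\ge(\rho/h)^{1/2}$, so $\varepsilon\le2e^{-9000x}$. The bracket in (2.3) is therefore at most $3e^{-x}$.

The condition $w\ge C_0$ holds for large $N$. For the Sobolev kernel this is because $h\to\infty$. For the other kernel, $h$ is bounded below and $x\to\infty$. So (2.2) holds with

$$b=\tfrac13\ell^{\gamma/9000},\qquad n\ge c\rho^{d-1}h.$$

In both cases $\tau_N\le C\rho^{d-1}h\lambda_{N+1}$ for large $N$. For the Sobolev kernel with $m\ge d$ this follows from (2.4), with $C=C(d)$. For the other kernel it follows, with $C=C(d,a,\beta)$, from

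$$\tau_N\le C\sum_{j\ge0}(\rho+j)^{d-1}\phi(\rho+j).$$

Both $W_N/\lambda_{N+1}$ and $J_N/\tau_N$ are thus at least a constant times $\ell^{\gamma/9000}$. Finally, $\rho/h=m/2$ in the first case and $\rho/h\asymp N^{\beta/d}$ in the second. The remaining assertions follow with $\delta=\gamma/10^4$. ∎

## 3. Polynomials that vanish on a design

We now prove Theorem 3. If it failed, we could attach to most frequencies $\xi$ just outside $B(R)$ a polynomial of moderate norm that vanishes on the design and has $e_\xi$ as its approximate leading term. We shall translate and average these polynomials, and find that the results span more dimensions than are available.

Put

$$L=1000,\quad \ell=\log\log(R/w),\quad M=\ell^\gamma,\quad \Lambda=\ell^{1/50},$$

$$S=A(R,R+Lw),\quad n=\#A(R,R+w).$$

We suppose that the conclusion fails, and derive a contradiction when $w$ and $R/w$ are large in terms of $d$. Constants $C$ depend only on $d$. The notation $o(1)$ refers to $R/w\to\infty$ and is uniform in the design. We write $\operatorname{av}$ for an arithmetic mean and $x^\circ=x/|x|$. In this section $V$ is the space of all trigonometric polynomials that vanish on $T_N$.

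We use the following elementary count. There is $w_0(d)\ge\sqrt d$ such that, whenever $R/2\le r$ and $r+w_0\le r'\le2R$, the number of lattice points in the shell $\{r<|x|\le r'\}$ is within 1% of its volume. The same holds for each sector $\{|x^\circ-u|\le\psi\}$ of this shell, where $|u|=1$ and $w_0/R\le\psi\le1$. To see this, replace lattice points by unit cubes, which moves the radii by $O(1)$ and the aperture by $O(1/R)$.

In particular, if also $r,r'=R(1+o(1))$, then

$$0.98\le\frac{\#A(r,r')}{dv_dR^{d-1}(r'-r)}\le1.02.\tag{3.1}$$

We assume $w\ge w_0$.

**Step 1. Approximate leading terms.** The space $V\cap\mathcal P(R+Lw)$ has dimension at least $\#S-n$. Diagonalize the form $\sum_{k\in S}|\hat f(k)|^2$ on it, relative to $\|f\|_2^2$. By our supposition, fewer than $n$ eigenvalues are at most $1/M$. The other eigenvectors span a space $Y$ with

$$\dim Y\ge\#S-2n,\qquad \|f\|_2^2\le M\sum_{k\in S}|\hat f(k)|^2\quad(f\in Y).\tag{3.2}$$

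The form vanishes on $V\cap\mathcal P(R)$, so that space has dimension less than $n$. Hence

$$\dim\big(V\cap\mathcal P(r)\big)\le\#A(R,r)+n\qquad(r\ge R).\tag{3.3}$$

Give $\mathcal P(R+Lw)$ the norm $\|f\|_\omega^2=\sum_k\omega(k)|\hat f(k)|^2$, where

$$\omega(k)=e^{y(|k|^2-R^2)},\qquad y=\frac{\log\Lambda}{3LRw}.$$

Then $\omega\le\Lambda$ on $B(R+Lw)$, $\omega\ge1$ on $S$, and $\omega\le\Lambda^{-1/(3L)}=o(1/M)$ on $B(R-w)$.

Let $Q$ be the orthogonal projection onto $Y$ in this norm, and let $(u_j)$ be an orthonormal basis of $Y$ in this norm. The numbers

$$q_k=\|Qe_k\|_\omega^2/\omega(k)=\sum_j\omega(k)|\hat u_j(k)|^2$$

lie in $[0,1]$ and sum to $\dim Y$. By (3.2), $\|u_j\|_2^2\le M$, so the sum of the $q_k$ over $B(R-w)$ is $o(\dim Y)$. Using (3.1), we get

$$\sum_{k\in S}q_k\ge(1-o(1))(\#S-2n)-\#A(R-w,R)\ge(1-4/L)\,\#S.$$

For $\xi\in S$ write

$$f_\xi=Qe_\xi=e_\xi+\sum_{k\in\mathbb Z^d}a_\xi(k)e_{\xi+k},$$

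and for any $x$ put $\Delta_x(k)=|x+k|^2-|x|^2$. Since $\|f_\xi-e_\xi\|_\omega^2=\omega(\xi)(1-q_\xi)$, we have

$$\operatorname*{av}_{\xi\in S}\sum_k|a_\xi(k)|^2e^{y\Delta_\xi(k)}\le\frac1{250}.\tag{3.4}$$

Moreover $\|f_\xi\|_2^2\le M\|f_\xi\|_\omega^2\le M\Lambda$, and $f_\xi\in\mathcal P(R+Lw)$. Therefore, for every $\xi\in S$,

$$\sum_k|a_\xi(k)|^2\le\Lambda^2,\qquad\text{and}\qquad e^{y\Delta_\xi(k)}\le\Lambda\ \text{ whenever }a_\xi(k)\ne0.\tag{3.5}$$

**Step 2. Choice of a scale.** For $k\ne0$ let

$$\sigma_\xi(k)=\frac{|\Delta_\xi(k)|}{2|k|}.$$

This is the distance from $\xi$ to the hyperplane $\{x:|x+k|=|x|\}$. Put $\sigma_\xi(0)=\infty$.

Let $\theta_j=\ell^{-6^j}$ and $\nu=\lfloor\ell/2\rfloor$. Since $6^\nu\le(\log(R/w))^{0.9}$, we have $\theta_\nu R\ge Lw$. The $\nu$ intervals $(\theta_{j+1}R,\theta_jR]$, $0\le j<\nu$, are disjoint. By (3.5), one of the numbers $\theta=\theta_j$, $0\le j<\nu$, therefore satisfies

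$$\theta\le1/\ell,\qquad \theta^6R\ge Lw,\qquad \operatorname*{av}_{\xi\in S}\ \sum_{k:\ \theta^6R<\sigma_\xi(k)\le\theta R}|a_\xi(k)|^2\le\frac{3\Lambda^2}{\ell}.\tag{3.6}$$

**Step 3. Translation and averaging.** Put $s=\theta^2R$, $Z=A(R-s,R+s)$ and $z=\#Z$. Note that $Lw=o(s)$. For $\zeta\in Z$ define

$$S_\zeta=\{\xi\in S:|\xi^\circ-\zeta^\circ|\le\theta^2/10\},\qquad g_\zeta=\operatorname*{av}_{\xi\in S_\zeta}e_{\zeta-\xi}f_\xi .$$

Multiplication by an exponential preserves zeros, so $g_\zeta\in V$. For $\xi\in S_\zeta$ we have $|\zeta-\xi|\le1.1s+Lw$, so $g_\zeta\in\mathcal P(R+1.11s)$.

Let $G$ be the $z\times z$ matrix $(\hat g_\zeta(\eta))_{\zeta,\eta\in Z}$. By (3.3) and (3.1),

$$\operatorname{rank}G\le0.6z.\tag{3.7}$$

We need two properties of the sets $S_\zeta$. First, for every nonnegative function $u$ on $S$,

$$\operatorname*{av}_{\zeta\in Z}\ \operatorname*{av}_{\xi\in S_\zeta}u(\xi)\le2\operatorname*{av}_{\xi\in S}u(\xi).\tag{3.8}$$

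Indeed, let $p$ be the normalized area of a spherical cap of chordal radius $\theta^2/10$. The lattice count gives $\#S_\zeta\ge0.9p\,\#S$. It also shows that each $\xi$ belongs to at most $1.1pz$ of the sets $S_\zeta$.

Second, for every hyperplane $H$,

$$\#\{\xi\in S_\zeta:\operatorname{dist}(\xi,H)\le\theta^6R\}\le C\theta\,\#S_\zeta.\tag{3.9}$$

This is where $d\ge2$ and the curvature of the sphere enter. Let $x$ lie in the unit cube centered at one of the points counted on the left. Then

$$\big||x|-R\big|\le2Lw,\qquad |x^\circ-\zeta^\circ|\le\theta^2,\qquad \operatorname{dist}(Rx^\circ,H)\le3\theta^6R.$$

Consider the angle between $x^\circ$ and the normal of $H$. The last condition confines its cosine to an interval of length $6\theta^6$, and hence confines the angle to an interval of length $C\theta^3$. The directions with a given angle form a sphere of dimension $d-2$. Its part within distance $\theta^2$ of $\zeta^\circ$ has measure at most $C\theta^{2(d-2)}$; for $d=2$ it consists of at most two points.

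The cubes therefore have total volume at most $CR^{d-1}Lw\,\theta^{2d-1}$. Since $\#S_\zeta\ge C^{-1}R^{d-1}Lw\,\theta^{2d-2}$, (3.9) follows.

**Step 4. Splitting the matrix.** The $(\zeta,\zeta+k)$ entry of $G-I$ is $\operatorname{av}_{\xi\in S_\zeta}a_\xi(k)$. Write

$$G=I+F+E'+E'',$$

where the three matrices collect the terms of this mean as follows:

- $F$ collects those with $\sigma_\xi(k)>\theta R$;
- $E'$ collects those with $\theta^6R<\sigma_\xi(k)\le\theta R$;
- $E''$ collects those with $\sigma_\xi(k)\le\theta^6R$.

Let $\|\cdot\|_{HS}$ be the Hilbert–Schmidt norm. Jensen's inequality, (3.8) and (3.6) give $\|E'\|_{HS}^2\le6\Lambda^2z/\ell$. The Cauchy–Schwarz inequality and (3.9) give

$$|E''_{\zeta,\zeta+k}|^2\le C\theta\operatorname*{av}_{\xi\in S_\zeta}|a_\xi(k)|^2 .$$

Summing, and using (3.5) and $\theta\le1/\ell$, we obtain

$$\|G-(I+F)\|_{HS}^2\le C\Lambda^2z/\ell.\tag{3.10}$$

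The matrix $F$ need not be small, but it becomes small after a diagonal similarity. Let $D=\operatorname{diag}(\omega(\zeta)^{1/2})_{\zeta\in Z}$ and $F_i=D^{-i}FD^i$ for $i=0,1,2$. Then

$$|(F_i)_{\zeta,\zeta+k}|^2\le\operatorname*{av}_{\xi\in S_\zeta}\ \mathbf 1_{\{\sigma_\xi(k)>\theta R\}}\,|a_\xi(k)|^2e^{iy\Delta_\zeta(k)},$$

where $i$ is the real index $0,1,2$. For each nonzero term on the right,

$$|\Delta_\zeta(k)-\Delta_\xi(k)|=2|k\cdot(\zeta-\xi)|\le4|k|\theta^2R\le2\theta|\Delta_\xi(k)|.$$

Considering the two signs of $\Delta_\xi(k)$ and using (3.5), we find

$$y\Delta_\zeta(k)\le(1-2\theta)y\Delta_\xi(k)+4\theta\log\Lambda\le2\log\Lambda .$$

Apply (3.8), and then Hölder's inequality between (3.4) and (3.5). Since $\theta\log\Lambda=o(1)$, this gives

$$\|F_1\|_{HS}^2\le2\Lambda^{4\theta}\,250^{-(1-2\theta)}\Lambda^{4\theta}z\le z/40.\tag{3.11}$$

Directly from (3.5),

$$\|F_0\|_{HS}^2\le\Lambda^2z,\qquad\|F_2\|_{HS}^2\le\Lambda^6z.\tag{3.12}$$

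**Step 5. Singular values.** Let $q=\lceil0.9z\rceil$, and let $\Gamma_i$ be the product of the $q$ largest singular values of $I+F_i$. We claim that

$$\Gamma_1^2\le\Gamma_0\Gamma_2.\tag{3.13}$$

Let $\mathbf A$ and $\mathbf D$ be the $q$th exterior powers of $I+F$ and $D$, so that $\Gamma_i=\|\mathbf D^{-i}\mathbf A\mathbf D^i\|$. Then $\Gamma_1^2$ is the spectral radius of $\mathbf D^{-1}\mathbf A\mathbf D^2\mathbf A^*\mathbf D^{-1}$. This matrix is similar to $(\mathbf D^{-2}\mathbf A\mathbf D^2)\mathbf A^*$, whose norm is at most $\Gamma_2\Gamma_0$. This proves (3.13).

By (3.11), at most $z/10$ singular values of $F_1$ exceed $1/2$. So at least $q$ singular values of $I+F_1$ are at least $1/2$, and

$$\Gamma_1\ge2^{-z}.$$

By (3.12) and the inequality of the arithmetic and geometric means,

$$\Gamma_2\le(4\Lambda^3)^z.$$

In the same way, the product of the $\lfloor0.7z\rfloor$ largest singular values of $I+F_0$ is at most $(4\Lambda)^z$. By (3.7), (3.10) and the Eckart–Young theorem, the squares of the singular values of $I+F_0$ with index above $0.6z$ sum to at most $C\Lambda^2z/\ell$. Each one with index above $0.7z$ is therefore at most $C\Lambda\ell^{-1/2}<1$. At least $z/5$ of these occur in $\Gamma_0$, so

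$$\Gamma_0\le(4\Lambda)^z(C\Lambda\ell^{-1/2})^{z/5}.$$

Substituting in (3.13) and taking $z$th roots gives

$$\tfrac14\le16\Lambda^4(C\Lambda\ell^{-1/2})^{1/5}.$$

That is, $\ell\le C\Lambda^{42}=C\ell^{0.84}$. This is false when $R/w$ is large, and Theorem 3 is proved. ∎

## 4. The sphere and the rectangle

We complete the proof of Theorem 1 by a standard localization. Let $m>d/2$ be an integer, put $\alpha=2m/d$, and let $T$ be a rectangle or a closed Riemannian manifold. Write $\kappa_W^0,\kappa_J^0$ for the constants of the torus and $\|\cdot\|_m$ for its Sobolev norm. We show that $\kappa_W\ge\kappa_W^0$ and $\kappa_J\ge\kappa_J^0$. If a torus constant is infinite, replace it below by an arbitrary finite number.

By Weyl's law [1] for manifolds, and Widom's theorem [13] for rectangles,

$$\lambda_N\sim c_0(|T|/N)^\alpha,\qquad c_0=(2\pi)^{-2m}v_d^\alpha,\qquad\tau_N\sim\frac{N\lambda_N}{\alpha-1}.\tag{4.1}$$

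Fix a small $\epsilon>0$. Constants $C$ now depend only on $m$ and $d$. Choose disjoint open coordinate cubes $Q_1,\dots,Q_p\subset T$ of a common side $l$, in which the metric is within $\epsilon$ of the Euclidean one, and such that $pl^d\ge(1-C\epsilon)|T|$.

Let $\chi$ be smooth and compactly supported in $(0,1)^d$, with $0\le\chi\le1$ and $\chi=1$ outside a boundary layer of width $\eta$. All these objects stay fixed as $N\to\infty$.

Let $N_i$ design points lie in $Q_i$, and put $n=N/p$. Rescale $Q_i$ to the unit cube and regard it as the torus. Add $\lfloor\epsilon n\rfloor$ points to obtain a torus design $X_i$. The added points are to include a grid of mesh $O((\epsilon n)^{-1/d})$ on the whole torus, and a grid of mesh $O((\eta/(\epsilon n))^{1/d})$ covering the layer.

Suppose that $f$ vanishes at the points of a grid of mesh $r$ in a cube of side $mr$. The Bramble–Hilbert lemma [3, §3.1] gives, on that cube,

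$$\|\nabla^jf\|_2\le Cr^{m-j}\|\nabla^mf\|_2\quad(j<m),\qquad\sup|f|^2\le Cr^{2m-d}\|\nabla^mf\|_2^2 .$$

Choose $\eta$ small in terms of $\epsilon$. For large $N$, every $f$ with $\|f\|_m\le1$ that vanishes on $X_i$ then satisfies

$$\|f\|_{m-1}=o(1),\qquad\int_{\rm layer}|f|^2\le\epsilon n^{-\alpha},\qquad\sup_{\rm layer}|f|^2\le\epsilon n^{1-\alpha}.\tag{4.2}$$

Transplant $\chi f$ to $Q_i$ and extend it by zero. The resulting function vanishes on $T_N$. Its squared $H_K$ norm is at most $(1+C\epsilon)l^{d-2m}$. Indeed, the terms of order $m$ are within a factor $1+C\epsilon$ of their Euclidean values, and by (4.2) the lower order terms, including those with derivatives of $\chi$, are $o(1)$.

Taking an $i$ with $N_i\le n$, we obtain for large $N$

$$W(T_N)\ge(1-C\epsilon)\,l^{2m}\big(W(X_i)-\epsilon n^{-\alpha}\big)\ge(1-C\epsilon)\,\kappa_W^0c_0(|T|/N)^\alpha .$$

Using (2.1) in every cube, and then the convexity of $x^{1-\alpha}$, we obtain

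$$J(T_N)\ge(1-C\epsilon)\,l^{2m}\sum_{i=1}^p\big(J(X_i)-\epsilon n^{1-\alpha}\big)\ge(1-C\epsilon)\,\frac{\kappa_J^0c_0}{\alpha-1}\,N(|T|/N)^\alpha .$$

Now compare with (4.1) and let $\epsilon\to0$. ∎

## 5. Good designs on the circle, and a conjecture

For comparison we recall the classical bounds for $N$ equally spaced points on $\mathbb T^1$. Let the Fourier coefficients be $\phi(|k|)$, with $\phi$ decreasing. The $N$ largest eigenvalues belong to a set $I$ of consecutive frequencies. Trigonometric interpolation replaces each $e_k$, $k\notin I$, by a single $e_j$, $j\in I$. Its mean square error is thus $2\tau_N$, and $J_N\le2\tau_N$.

If $f$ vanishes on the grid, its Fourier coefficients sum to zero in each residue class modulo $N$. The Cauchy–Schwarz inequality then gives

$$W_N\le\lambda_{N+1}+\max_{j\in I}\sum_{k\equiv j,\ k\ne j}\phi(|k|).$$

For $\phi(r)=\exp(-ar^\beta)$ the right side is at most $(3+o(1))\lambda_{N+1}$.

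For the Sobolev kernel, Wirtinger's inequality gives $\|f'\|_2\ge\pi N\|f\|_2$ for such $f$. If $m\ge1$, Jensen's inequality then gives $\|f\|_K^2\ge(1+\pi^2N^2)^m\|f\|_2^2$. So $W_N=\lambda_{N+1}$ for every even $N$. Combined with Theorem 1, this shows that for Sobolev kernels on $\mathbb T^d$ with $m\ge1$ and $m>d/2$,

$$\kappa_W=1\quad\text{if and only if}\quad d=1.$$

Isotropy matters as well as dimension. If $|k|$ is replaced by $\max_i|k_i|$, the same aliasing argument gives $J_N\le2\tau_N$ for cubic grids in every dimension.

Our constants are very small: the proof gives $\delta=10^{-10}$. The theorems settle attainability and boundedness, but they do not give usable numerical corrections to (1.1). Nor have we found the true growth in $m$. Corollary 12 of [2] states that, for $1\le k\le N$,

$$W_N^{1/2}\le\Big(1+\frac1{1-\sqrt{(k-1)/N}}\Big)\Big(\lambda_{k+1}^{1/2}+(\tau_{k+1}/N)^{1/2}\Big).$$

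Taking $k=\lfloor N(1-d/(2m))\rfloor$ gives $\kappa_W\le C(m/d)^2$ for $m\ge d$. Step 2 adds the contributions of about $\log\log m$ scales, and we expect that they in fact multiply. We therefore conjecture that, for $d\ge2$, $\kappa_W$ and $\kappa_J$ grow at least like a power of $\log m$.

## 6. Noisy data

Suppose that the field is observed with errors independent of it. The noisy data can be generated from the exact data and independent randomness, so they cannot give a smaller prediction error at any point. The lower bounds for $J_N$ in Theorems 1 and 2 therefore hold for every noise level and every estimator, including the smoothing spline.
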